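# A one-ellipsoid proof of the acceptance bound for incremental orthogonal component analysis

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimensionality reduction; Orthogonal component; Random projection; Tail bound; Volume comparison

## Abstract

Incremental orthogonal component analysis (IOCA) grows a feature subspace from a data stream by means of a threshold test. Its main theorem concerns i.i.d. rotationally invariant data in $\mathbb R^d$. If $k\ge1$ components have been learned, the relative threshold is $\sqrt\alpha$, and $k\ge(1-\alpha)d$, then the next input yields a new component with probability at most $\exp(-(k-d+\alpha d)^2/(4k))$. In this paper, we give a short geometric proof with the same range of parameters and the same constant. The inputs that can pass the test lie in a cone, and the part of this cone inside the unit ball fits in an explicit ellipsoid. The volume of that ellipsoid gives the bound. The proof needs no Gaussian variables, moment generating functions, beta densities or optimization.

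## 1. Introduction

An online dimensionality reduction method must decide how many components to keep before it has seen all the data. IOCA (Zhu, Xu, Shen, & Zhao, 2017) adds a component only when the input is far from the current subspace, and it raises the required distance as the subspace grows. The main theoretical result on IOCA, Theorem 4.1 of that paper, shows that for rotationally invariant data further growth becomes exponentially unlikely once $k$ is well above $(1-\alpha)d$.

Behind this theorem is a classical question: how often does a random unit vector have an unusually short projection on a fixed subspace? The earlier proofs known to us answer it analytically. They represent the projection by Gaussian, gamma or beta variables, and then estimate a transform, a sequence of moments or a density.

In this paper, we answer it by showing that one set contains another. The resulting proof (1) establishes the full theorem; (2) has a single line of algebra as its central step; (3) evaluates no integral; (4) relies only on the uniqueness of the uniform measure on the sphere, the scaling of volume under a diagonal map, and two elementary bounds on the logarithm. The inequality itself is known, and our contribution is the proof.

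Section 2 reviews earlier arguments and identifies what we borrow. Section 3 recalls IOCA. The theorems are stated in Section 4, and the proofs are compared in Section 5. Section 6 concludes. Complete proofs are given in the appendices.

## 2. Related work

The length of a random projection is the key quantity in the lemma of Johnson and Lindenstrauss (1984). Dasgupta and Gupta (2003) gave the standard elementary proof of its tail bounds, which is still used in teaching (Aspnes, 2020). They normalize a Gaussian vector, apply Markov's inequality to an exponential, and optimize a parameter. The proof of Zhu et al. (2017) takes the same route, and its probabilistic core is the lower-tail half of Lemma 2.2 of Dasgupta and Gupta.

A second line of work starts from the fact that the squared length has a beta distribution. Frankl and Maehara (1990) estimated the beta integral directly. Dümbgen (1998) proved an exponential bound for general beta distributions, and Dümbgen and Wellner (2014) gave a short derivation of it from independent gamma variables. Chen (2014) obtained beta tail bounds from likelihood ratios. Refined inequalities are due to Marchal and Arbel (2017), Skorski (2023), and Henzi and Dümbgen (2023). Artstein (2002) studied the same quantity as the measure of a neighborhood of a subsphere.

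The closest argument in spirit is geometric. Ball (1997, Lemma 2.2) bounded the measure of a spherical cap by enclosing the sector over the cap in a smaller, translated ball; see also Tkocz (2012). We take the idea of enclosing a sector from this work. A smaller ball cannot serve here, because our sector contains a pair of opposite unit vectors. We use a centered ellipsoid instead, which is short along the learned subspace and long across it. In a different problem, Ivanov (2026, Lemma 2.1) compared a determinant with the solid angle of a simplicial cone by means of a linear contraction.

We have not found the ellipsoid proof of this tail bound in the literature. The reduction to a random direction at its start and the logarithmic estimate at its end are standard, and both occur in Dasgupta and Gupta (2003) and Zhu et al. (2017). The ellipsoid replaces everything between those two steps.

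## 3. Incremental orthogonal component analysis

We work in exact arithmetic and write $\|\cdot\|$ for the Euclidean norm.

### 3.1. Linear independence measure

Let $\boldsymbol b_1,\dots,\boldsymbol b_k\in\mathbb R^d$ be the orthonormal components learned so far, and let $S$ be their span. Initially $k=0$. The residual of an input $\boldsymbol x_t$ is

$$\boldsymbol r_t=\boldsymbol x_t-\sum_{i=1}^k(\boldsymbol b_i^\top\boldsymbol x_t)\,\boldsymbol b_i .$$

Its norm is the distance from $\boldsymbol x_t$ to $S$.

### 3.2. Adaptive threshold policy

Fix a strictly increasing function $f:[0,1]\to[0,1]$, and put $L^{(t)}_{\max}=\max_{s\le t}\|\boldsymbol x_s\|$. A zero input supplies no component. For a nonzero input, IOCA accepts $\boldsymbol b_{k+1}=\boldsymbol r_t/\|\boldsymbol r_t\|$ exactly when

$$\|\boldsymbol r_t\|\ge f(k/d)\,L^{(t)}_{\max}. \tag{1}$$

The input is then represented by its orthogonal projection $\hat{\boldsymbol x}_t$ on the subspace as it stands after this decision. Note that $f(k/d)>0$ when $k\ge1$, so a zero residual is never accepted.

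## 4. Analysis

### 4.1. The probability of accepting a component

We call a random vector $\boldsymbol x$ *isotropic* if $\boldsymbol U\boldsymbol x$ has the same distribution as $\boldsymbol x$ for every orthogonal matrix $\boldsymbol U$. This is the meaning used in the proof of Zhu et al. (2017). No moment or density is assumed.

**Theorem 4.1.** *Let the inputs be i.i.d. isotropic vectors in $\mathbb R^d$. Suppose that IOCA has learned $k\ge1$ components, that $f(k/d)=\sqrt\alpha$, and that $k\ge(1-\alpha)d$. Then, conditionally on the past inputs, the next input satisfies*

$$\Pr[\text{Accept }\boldsymbol b_{k+1}]\le\exp\left(-\frac{(k-d+\alpha d)^2}{4k}\right). \tag{2}$$

The proof is in Appendix A. The condition $k\ge1$ is implicit in the original statement, whose bound also divides by $k$.

The choice of ellipsoid has a simple explanation. On average, a random unit vector splits its squared length between $S$ and $S^\perp$ as $k/d$ and $(d-k)/d$. A unit vector on the boundary of the cone $\|\boldsymbol r\|^2\ge\alpha\|\boldsymbol x\|^2$ splits it as $1-\alpha$ and $\alpha$. Rescale $S$ and $S^\perp$ so that the first split becomes the second. This map sends the unit ball to an ellipsoid that covers the part of the cone inside the ball, so its determinant bounds the probability.

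For the default threshold function we recover the golden-ratio corollary of Zhu et al.

**Corollary 4.1.** *Let the inputs be i.i.d. isotropic vectors, for example standard Gaussian vectors, and let $f(\omega)=\omega$. If $k\ge\frac{\sqrt5-1}{2}d$ components have been learned, then*

$$\Pr[\text{Accept }\boldsymbol b_{k+1}]\le\exp\left(-\frac{(k^2+dk-d^2)^2}{4d^2k}\right). \tag{3}$$

Indeed, here $\alpha=k^2/d^2$, so $k-d+\alpha d=(k^2+dk-d^2)/d$. This is nonnegative exactly when $k\ge\frac{\sqrt5-1}{2}d$. For $d=5000$ and $k=3500$, the bound is about $1.01\times10^{-28}$.

Isotropy cannot be weakened to mean zero and identity covariance. To see this, let the inputs be uniform on the $2d$ points $\pm\sqrt d\,\boldsymbol e_i$. IOCA then accepts every coordinate direction that it has not yet seen. The acceptance probability is $(d-k)/d$, which equals $0.3$ in the example above.

### 4.2. The approximation error

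For completeness, we include the other theorem of Zhu et al. It is deterministic, and we claim no simplification of its already short proof.

**Theorem 4.2.** *Let $\boldsymbol x_1,\dots,\boldsymbol x_N$ be arbitrary inputs, not all zero, and let $k^{(N)}$ be the final number of components. Then for every $t\le N$,*

$$\|\boldsymbol x_t-\hat{\boldsymbol x}_t\|<f\big(k^{(N)}/d\big)\,L^{(N)}_{\max}. \tag{4}$$

The proof is in Appendix B.

## 5. Comparisons

### 5.1. Comparison with exponential moment proofs

The shortest earlier proofs known to us use exponential moments (Dasgupta & Gupta, 2003; Dümbgen & Wellner, 2014). They reach the same product bound as our inequality (A.4). Table 1 lists the work needed to get there.

**Table 1.** Steps from a uniform random direction to the product bound.

| Step | Exponential moment proofs | This paper |
|---|---|---|
| Model of the direction | Gaussian or gamma variables | A point in the unit ball |
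| Main inequality | Markov's inequality for an exponential | The inclusion (A.3) |
| Computation | Factor by independence and evaluate a moment generating function | Multiply the semi-axes |
| Auxiliary parameter | Optimize it, check its range, substitute | None |

The agreement has a reason. The Gaussian integral of a positive definite quadratic form is proportional to the volume of the corresponding ellipsoid. The exponential moment method thus computes an ellipsoid volume indirectly, while our proof works with the ellipsoid itself.

### 5.2. Comparison with other beta estimates

Proofs based on the beta density or its moments must first identify the distribution of the projection and then analyze it. In return, they can give sharper inequalities (Henzi & Dümbgen, 2023; Skorski, 2023). Theorem 4.1 does not need this precision, since the product bound is already at least as strong as (2). For the parameters of Section 4.1, it equals $(51/70)^{1750}(49/30)^{750}\approx1.4\times10^{-81}$.

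## 6. Conclusion

For i.i.d. rotationally invariant data, the acceptance bound of IOCA follows from one inclusion between a sector and an ellipsoid. The proof preserves the range and the constant of the original theorem, and it identifies the intermediate product bound as a ratio of volumes.

Our argument discards the part of the ellipsoid outside the sector. Estimating that part may give equally elementary proofs of sharper beta inequalities, and we leave this for future work.

## Appendix A. Proof of Theorem 4.1

**Proof.** Condition on the past. Then $S$ is fixed and the next input $\boldsymbol x$ is still isotropic. A zero residual is rejected, so we may assume $k<d$. For the same reason we may condition on $\boldsymbol x\ne\boldsymbol 0$, which preserves isotropy and can only increase the probability of acceptance.

Write $\boldsymbol x=\boldsymbol u+\boldsymbol r$ with $\boldsymbol u\in S$ and $\boldsymbol r\in S^\perp$. Since $L_{\max}\ge\|\boldsymbol x\|$, the test (1) requires $\|\boldsymbol r\|^2\ge\alpha\|\boldsymbol x\|^2$. Equivalently, $\boldsymbol x$ must lie in the cone

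$$C=\{\boldsymbol x:\ \|\boldsymbol u\|^2\le(1-\alpha)\|\boldsymbol x\|^2\}.$$

Let $D$ be the unit ball. The sphere carries exactly one Borel probability measure that is invariant under all orthogonal maps (Mattila, 1995, Chapter 3). Hence the direction of $\boldsymbol x$ has the same law as the direction of a uniform point of $D$, and

$$\Pr[\text{Accept }\boldsymbol b_{k+1}]\le\frac{\operatorname{vol}(C\cap D)}{\operatorname{vol}(D)}. \tag{A.1}$$

If $\alpha=1$, then $C=S^\perp$ has volume zero and we are done. Otherwise put $\delta=k-d+\alpha d\ge0$ and

$$p=\frac{(1-\alpha)d}{k}=1-\frac{\delta}{k},\qquad q=\frac{\alpha d}{d-k}=1+\frac{\delta}{d-k}. \tag{A.2}$$

Thus $0<p\le1\le q$. Every $\boldsymbol x\in C\cap D$ satisfies

$$\frac{\|\boldsymbol u\|^2}{p}+\frac{\|\boldsymbol r\|^2}{q}
=\frac{\|\boldsymbol x\|^2}{q}+\Big(\frac1p-\frac1q\Big)\|\boldsymbol u\|^2
\le\Big(\frac{1-\alpha}{p}+\frac{\alpha}{q}\Big)\|\boldsymbol x\|^2
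=\|\boldsymbol x\|^2\le1, \tag{A.3}$$

because $(1-\alpha)/p=k/d$ and $\alpha/q=(d-k)/d$. So $C\cap D$ lies in an ellipsoid with $k$ semi-axes $\sqrt p$ and $d-k$ semi-axes $\sqrt q$. By (A.1),

$$\Pr[\text{Accept }\boldsymbol b_{k+1}]\le p^{k/2}q^{(d-k)/2}. \tag{A.4}$$

Finally, $\ln(1-s)\le-s-s^2/2$ for $0\le s<1$, and $\ln(1+s)\le s$ for $s\ge0$. Therefore

$$p^{k/2}q^{(d-k)/2}\le\exp\Big(-\frac\delta2-\frac{\delta^2}{4k}\Big)\exp\Big(\frac\delta2\Big)=\exp\Big(-\frac{\delta^2}{4k}\Big).\qquad\square$$

## Appendix B. Proof of Theorem 4.2

**Proof.** The first nonzero input passes (1), so $k^{(N)}\ge1$ and the right side of (4) is positive. If $\boldsymbol x_t$ is zero or is accepted, the left side is zero. Otherwise (1) fails at the current dimension $k\le k^{(N)}$, and

$$\|\boldsymbol x_t-\hat{\boldsymbol x}_t\|=\|\boldsymbol r_t\|<f(k/d)\,L^{(t)}_{\max}\le f\big(k^{(N)}/d\big)\,L^{(N)}_{\max}.\qquad\square$$
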